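# Dead Time and the Price of Robust Truthfulness in Multi-Interval Dispatch under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a real-time market, with any causal dispatch rule and any payments, can make ramp-limited generators bid their true costs when forecasts are uncertain. Bids are uncapped convex cost curves that may differ across intervals. Truthful bidding is required to be optimal for some open set of beliefs about demand, however small. We show that every such market has a dead time. Apart from exceptional bids, a generator with ramp limit $r$ whose earlier bids can shift its output by $D$ cannot change its expected output in response to new information for $D/(2r)$ intervals.

We then determine the worst-case factor of welfare lost against optimal stochastic dispatch, for loads with public concave utilities and generators that start from zero and can reach capacity within $\tau$ intervals. The factor is exactly $\tau$ for deterministic mechanisms. For randomized mechanisms, it is $\Theta(\log\tau)$ on single-bus and radial networks and exactly $\tau$ on meshed networks. The upper bounds are attained by mechanisms that are truthful under arbitrary forecast errors.

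## I. Introduction

We study truthful bidding in real-time electricity markets with ramp limits and imperfect forecasts. An operator must position slow generators before demand is known and move them again as forecasts change. Both decisions rest on costs that the generators report.

Guo, Chen, and Tong [1] showed that uniform prices generally leave lost opportunity costs (LOC) under rolling-window dispatch. Their temporal locational marginal price (TLMP) removes these costs under arbitrary forecast errors. They also proved that a generator that treats its TLMP as fixed does best by bidding its true cost.

Treating TLMP as fixed is a strong assumption. When a generator operates strictly between its capacity limits, the optimality conditions make its TLMP equal to its own marginal bid, however small the generator is. One would like a settlement that keeps the guarantee of [1] when generators account for the effect of their bids on their payments.

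If forecasts are perfect, or if ramp limits are absent, Vickrey-Clarke-Groves (VCG) payments provide such a settlement with no loss of welfare. We show that the combination of ramp limits and forecast errors creates an obstruction that no payment rule removes, and we determine its worst-case cost.

### A. Related work

Most work on multi-interval pricing fixes the dispatch and looks for prices that reduce uplifts [1]–[4]. Recent uniform pricing rules eliminate make-whole payments [5], [6], and [5] proves a local truthful-bidding property for price takers. These results concern particular settlements. Our lower bounds range over all causal dispatch rules and all settlements.

The dynamic pivot mechanism [7] implements efficient decisions when the probability law is commonly known. Ma and Kumar [8] obtain dominant-strategy incentives for linear-quadratic-Gaussian agents with private states and known system parameters. Here the costs are private, the uncertainty is public, and the ramp limits are hard.

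The closest results concern auctions with online supply. Babaioff, Blumrosen, and Roth [9] study $n$ single-parameter bidders who must be charged immediately. They prove a deterministic lower bound of $n$ and randomized bounds of $\Omega(\log\log n)$ and $O(\log n)$. Devanur, Sivan, and Syrgkanis [10] rule out any finite deterministic guarantee for unit-demand bidders and heterogeneous items. These models have no ramping or network, and their benchmarks know the future. Our benchmark has the same information as the mechanism, so the whole loss is due to incentives.

Several tools are borrowed. Theorem 1 rests on the path independence of truthful profits [11]. Requiring truthfulness on an open set of beliefs follows the locally robust implementation of [12]. Our mechanisms use VCG payments over a fixed range [13] and, as in [9], a random power of two. The logarithmic lower bound uses the familiar martingale for which Doob's weak maximal inequality is sharp.

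### B. Summary of results, contexts, and limitations

Call a mechanism *robustly truthful* if truthful bidding is optimal for an open set of beliefs. This is much weaker than truthfulness under arbitrary forecast errors. We obtain three results for such mechanisms.

First, a generator's response to new information cannot depend on its bids for earlier intervals, apart from exceptional bids (Theorem 1). Ramp limits turn this invariance into a dead time (Theorem 2). Both theorems hold on any network and have versions for approximate truthfulness. With inelastic demand, an arbitrarily small forecast error can rule out every finite guarantee on generation cost (Theorem 3).

Second, Theorem 4, the main result, gives the worst-case welfare loss when loads have public concave utilities and generators start from zero. If generators can reach capacity within $\tau$ intervals, the best deterministic mechanism loses a factor of exactly $\tau$. Randomization lowers the factor to $\Theta(\log\tau)$ on radial networks and does not lower it on meshed networks.

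Third, if forecasts are exact over a window of $W\le\tau$ intervals, the randomized factor on radial networks is $\Theta(1+\log(\tau/W))$ (Theorem 5).

These are worst-case results. They assume uncapped convex costs that may vary across intervals, public capacities and ramp limits, and risk-neutral generators that report costs but not beliefs. Unit commitment and revenue adequacy are not considered.

### C. Notations and nomenclature

We write $x^+=\max\{x,0\}$ and $H_k=1+\frac12+\dots+\frac1k$. For a function $\phi$ of a generator's output vector, $\|\phi\|$ is its maximum minus its minimum over outputs within capacity.

| Symbol | Meaning |
|---|---|
| $g_{it},\ \bar g_i,\ r_i$ | output, capacity, and ramp limit of generator $i$ |
| $f_i,\ p_i$ | its bid and its total payment |
| $\omega,\ \xi$ | demand scenario and random seed of the mechanism |
| $\mathbb E_\omega$ | expectation over $\xi$ in scenario $\omega$ |
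| $\mathbb P;\ P,Q$ | law of the scenario; beliefs of a generator |
| $\tau$ | integer with $\bar g_i\le\tau r_i$ for all $i$ |

## II. Multi-interval dispatch and settlement models

### A. Scenarios, bids, and mechanisms

There are $T$ intervals and a finite set $\Omega$ of scenarios. A scenario lists all demands and forecasts. The information available when interval $t$ is dispatched is $\mathcal F_t$, and it grows with $t$. We write $\omega\sim_t\omega'$ if $\mathcal F_t$ does not distinguish the two scenarios.

Generator $i$ has a given initial output $g_{i0}$ and must satisfy
$$
0\le g_{it}\le\bar g_i,\qquad |g_{it}-g_{i(t-1)}|\le r_i,\qquad t=1,\dots,T. \tag{1}
$$
A *bid* is a function $f_i(\mathbf x)=\sum_t f_{it}(x_t)$, where each $f_{it}$ is continuous, convex, nondecreasing, and zero at zero. Every bid is a possible true cost. Our lower bounds use only piecewise linear bids.

A *mechanism* maps the bids, the scenario, and an independent seed $\xi$ to a feasible dispatch and to payments $p_i$ with finite means. The dispatch is *causal*: for fixed bids and seed, the outputs through interval $t$ agree whenever $\omega\sim_t\omega'$. A mechanism is *deterministic* if it ignores $\xi$.

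Payments may depend on all bids and on the entire scenario. The model therefore includes uniform prices, TLMP, uplifts, multi-settlement rules, and VCG payments, combined with rolling-window, stochastic, or robust dispatch. No continuity in the bids is assumed.

### B. Truthfulness

A *belief* is a probability distribution on $\Omega$.

**Definition 1 (Truthfulness).** A mechanism is *$\varepsilon$-truthful for generator $i$ under belief $P$* if, for every true cost and all bids of the others, no misreport raises its expected profit under $P$ by more than $\varepsilon$. The mechanism is

1. *robustly truthful* if, for each generator, it is $0$-truthful under all beliefs in some nonempty open subset of the probability simplex;
2. *strongly truthful* if truthful bidding maximizes each generator's profit for every scenario, every seed, and all bids of the others.

Strong truthfulness implies robust truthfulness. It is also what the argument of [1] delivers when its premise holds. If prices do not depend on a generator's own bid and its LOC is always zero, a truthful bid earns it the largest feasible profit in every scenario.

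### C. Network and welfare

Sec. IV uses a connected DC network with line limits. The network is *radial* if it is a tree, which includes a single bus. In interval $t$, bus $\ell$ may withdraw $y_\ell\in[0,\bar y_{\ell t}]$ with utility $u_{\ell t}(y_\ell)$. The utility is continuous, concave, and zero at zero. Both $\bar y_{\ell t}$ and $u_{\ell t}$ are public, depend on the scenario, and are known at time $t$. For example, $u(y)=v\min\{y,d\}$ describes a net demand $d$ with value of lost load $v$ and free curtailment of any excess.

For a vector $\mathbf x$ of generator outputs in interval $t$, define
$$
w_t(\mathbf x)=\max_{\mathbf y}\sum_\ell u_{\ell t}(y_\ell)-\sum_i f_{it}(x_i). \tag{2}
$$
The maximum is over withdrawals that balance $\mathbf x$ within the line limits, and it is $-\infty$ if none exist. The function $w_t$ is concave and upper semicontinuous, and $w_t(\mathbf 0)=0$. The *welfare* of a dispatch is the sum of $w_t$ over the intervals.

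A *market* consists of these data and a law $\mathbb P$ with full support on $\Omega$, with $g_{i0}=0$ for all $i$. For a bid profile $f$, let $\mathrm{OPT}(f)\ge0$ be the largest expected welfare of a causal dispatch.

## III. Truthful-bidding incentives and dead time

The first two theorems concern one generator and hold for any model of demand and network. We fix the other bids and drop the generator index.

### A. Response to new information

Fix distinct scenarios $\omega\sim_t\omega'$. Let belief $Q$ be obtained from belief $P$ by moving probability $\gamma>0$ from $\omega$ to $\omega'$. A robustly truthful mechanism is $0$-truthful under some such pair.

Let $f$, $f+a$, $f+h$, and $f+a+h$ be bids, where $a$ depends only on the outputs in intervals $1,\dots,t$. With $\mathbf g(f')$ denoting the generator's dispatch under bid $f'$, define
$$
R(f')=\mathbb E_\omega h(\mathbf g(f'))-\mathbb E_{\omega'}h(\mathbf g(f')),\qquad
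R_n(f')=\frac1n\sum_{k=0}^{n-1}R\Big(f'+\frac kn h\Big).
$$
Thus $R$ uses $h$ to measure the response of the dispatch to information arriving after $t$.

**Theorem 1 (Earlier bids cannot affect the response).** *If the mechanism is $\varepsilon$-truthful under $P$ and $Q$, then for every $n\ge1$,*
$$
\gamma\,|R_n(f)-R_n(f+a)|\le\frac{2(\|a\|+\|h\|)}{n}+8n\varepsilon. \tag{3}
$$
*If $\varepsilon=0$, then $R(f+\theta h)=R(f+a+\theta h)$ for all but countably many $\theta\in[0,1]$.*

The reason is that the two scenarios share their first $t$ outputs. A change in early costs therefore changes the truthful profit equally under both beliefs. The difference between the two profits does not depend on early costs, so neither does its derivative with respect to later costs. That derivative is $-\gamma R$.

### B. Dead time

Ramp limits carry the effect of earlier bids into later intervals, which conflicts with Theorem 1.

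**Theorem 2 (Dead time).** *In the setting above, let $s>t$ and $h(\mathbf x)=\delta(x_s-m)^+$, where $\delta>0$ and $m\ge0$. Suppose that in scenario $\omega$, for all $\theta\in[0,1]$ and almost all seeds,*
$$
g_t(f+\theta h)\ge m+(s-t)r,\qquad g_t(f+a+\theta h)\le m-(s-t)r. \tag{4}
$$

1. *If the mechanism is $0$-truthful under $P$ and $Q$, then $\mathbb E_\omega g_s=\mathbb E_{\omega'}g_s$ at the bid $f+\theta h$, for all but countably many $\theta$.*
2. *If it is $\varepsilon$-truthful under $P$ and $Q$, and $\mathbb E_\omega g_s-\mathbb E_{\omega'}g_s\ge\sigma>0$ at all the bids $f+\theta h$, then*
$$
\varepsilon\ge\frac{(\gamma\delta\sigma)^2}{80(\|a\|+\|h\|)}.
$$

Condition (4) says that a change in earlier bids lowers the present output by at least $2(s-t)r$, along a segment of bids that may be arbitrarily short. A shift of $D$ therefore prevents a response for $D/(2r)$ intervals.

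The bound in part 2 scales linearly when all power quantities are scaled together. The gain from misreporting per MW of capacity thus persists as the generator becomes small.

### C. Inelastic demand

In the single-bus model of [1], generation must equal demand, so some generator has to respond to each forecast error.

**Theorem 3 (No cost guarantee).** *Consider $N\ge2$ generators with the same limits $\bar g>r$, serving an inelastic demand at one bus. For every sufficiently small $\sigma>0$, there is a feasible instance with two equally likely scenarios, differing only in the last demand and only by $\sigma$, with the following property. No robustly truthful mechanism, even a randomized one, keeps the expected generation cost within a fixed finite factor of the causal optimum for all bids.*

## IV. The price of truthfulness

### A. The main theorem

**Definition 2 (Price of truthfulness).** A mechanism for a market of Sec. II-C is *$\alpha$-efficient* if its expected welfare under $\mathbb P$ is at least $\mathrm{OPT}(f)/\alpha$ for every bid profile $f$. The *price of truthfulness* of a class of markets is the supremum, over its markets, of the infimum of $\alpha$ over robustly truthful $\alpha$-efficient mechanisms.

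The mechanism may be tailored to the market, including its law $\mathbb P$.

**Theorem 4 (Price of truthfulness).** *Let $\tau\ge1$ be an integer. For the markets of Sec. II-C with $\bar g_i\le\tau r_i$ for all $i$, the price of truthfulness is as follows.*

| Networks | Deterministic mechanisms | Randomized mechanisms |
|---|---|---|
| Single bus, or radial | $\tau$ | between $H_\tau$ and $12(1+\log_2\tau)$ |
| Arbitrary | $\tau$ | $\tau$ |

*The upper bounds are attained by strongly truthful mechanisms that give each truthful generator a nonnegative profit in every scenario. The lower bounds hold even if one scenario is required to have probability arbitrarily close to one.*

The single-bus lower bounds use one generator that cannot influence the marginal value of energy, so they do not come from market power. The meshed lower bound uses two generators and four buses.

### B. Advance notice

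An efficient mechanism must let a generator price itself out of an interval. By Theorem 1, the generator can then respond to later information only as it could have responded from zero output. The randomized lower bounds use this fact in the following form.

**Proposition 1 (Advance notice).** *Suppose that a market has a robustly truthful $\alpha$-efficient mechanism with $\alpha<\infty$. For every bid profile $f$, there are distributions $\nu_\omega$ over the dispatches feasible in $\omega$, with expected welfare at least $\mathrm{OPT}(f)/\alpha$, such that*
$$
\int\big(g_{is}-(s-t)r_i\big)^+d\nu_\omega=\int\big(g_{is}-(s-t)r_i\big)^+d\nu_{\omega'} \tag{5}
$$
*for all $i$, all $1\le t<s\le T$, and all $\omega\sim_t\omega'$.*

In words, the expected output above $kr_i$ must be settled $k$ intervals in advance.

### C. Mechanisms that attain the bounds

Both mechanisms are sequences of auctions. An *auction* covers a block of consecutive intervals. It has a compact, bid-independent set of allowed schedules that contains the zero schedule.

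In the first interval of the block, the operator picks an allowed schedule that maximizes the conditional expected welfare of the block. The schedule is never revised. Let $V$ be the maximum, and let $V_{-i}$ be the maximum with generator $i$ held at zero. Generator $i$ receives its bid cost for the schedule plus $V-V_{-i}$.

The *derated mechanism* runs one auction per interval and limits generator $i$ to $[0,\min\{r_i,\bar g_i\}]$. It is $\tau$-efficient on every network. By Theorem 4, no deterministic robustly truthful mechanism has a better worst-case guarantee.

The *random-block mechanism* sets $J=1+\lfloor\log_2\tau\rfloor$ and proceeds as follows.

1. Draw $L$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$.
2. Draw a residue class modulo $L+1$ uniformly, and set all outputs to zero in the intervals of that class.
3. Run one auction on each remaining block, allowing the schedules that satisfy (1) when extended by zero.

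It is $12J$-efficient on radial networks. The proof writes any causal dispatch as a weighted sum of pulses, each fully known when it begins.

### D. Exact look-ahead

A market has *exact look-ahead $W$* if the utilities and withdrawal limits through interval $t+W-1$ are known at time $t$. Every market has exact look-ahead $1$.

**Theorem 5 (Value of exact forecasts).** *Let $1\le W\le\tau$. For the single-bus or radial markets of Theorem 4 that have exact look-ahead $W$, the price of truthfulness of randomized mechanisms lies between*
$$
1+H_\tau-H_W\qquad\text{and}\qquad 12\big(3+\log_2(\tau/W)\big).
$$

## V. Illustrative examples

Quantities are in MW and prices in dollars per MWh.

### A. Example I: rolling-window dispatch

Three generators without ramp limits offer 100 at price 20, 4 at price 30, and 100 at price 40. A fourth has capacity 2, ramp limit 1, and initial output 0. It bids constant marginal costs $(c_1,c_2)$ with $20<c_2<40$.

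There are two one-hour intervals, and the window covers both. The first demand is 103. The second is forecast at 107 and turns out to be 107 or 99. The realized LMPs are $(30,40)$ or $(30,20)$, whatever the fourth generator bids. Rolling-window dispatch starts it in interval 1 if $c_1+c_2<70$ and leaves it at zero if $c_1+c_2>70$.

| Bid | Dispatch if $d_2=107$ | Dispatch if $d_2=99$ |
|---|---|---|
| $A=(45,22)$ | $(1,2)$ | $(1,0)$ |
| $A'=(49,22)$ | $(0,1)$ | $(0,0)$ |
| $B=(35,38)$ | $(0,1)$ | $(0,0)$ |

Bids $A$ and $A'$ differ only in interval 1, yet their responses in interval 2 are 2 and 1. This persists under small changes of $c_2$, so Theorem 1 rules out every robustly truthful settlement.

The gain from misreporting can be seen directly. Let $p_A$ and $p_B$ be the payments when $d_2=99$. A generator with cost $A$ gains $p_B-p_A+45$ by bidding $B$. One with cost $B$ gains $p_A-p_B-35$ by bidding $A$. The gains sum to 10 under any settlement. Under TLMP, $p_A=45$ and $p_B=0$, so the latter generator gains 10 without moving the LMP.

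### B. Example II: length of the dead time

Consider a 400 MW unit that ramps by 20 MW per five-minute interval. Suppose that it is running at 340, and that higher earlier bids would have placed it at 100. Suppose also that these outputs are unchanged by small changes in its later bids.

Then (4) holds with $m=220$ for $s-t\le6$. Under a deterministic robustly truthful mechanism, and apart from exceptional bids, the unit's output for the next thirty minutes is already fixed.

## VI. Discussions

The assumption on beliefs matters. If every generator holds exactly the belief $\mathbb P$, optimal stochastic dispatch with expected VCG payments is truthful. Theorem 4 shows that in general this cannot be extended exactly to any neighborhood of $\mathbb P$. The gain from misreporting may still be small when beliefs are close, as the factor $\gamma^2$ in Theorem 2 reflects.

The bid format also matters. Theorem 1 needs only the parallelogram spanned by its four bids, so it applies to hourly cost curves when $t$ ends an hour. Our lower bounds do not cover generators known to have one cost curve for the whole horizon.

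We do not analyze markets in which generators shade their bids or schedule themselves according to their own forecasts. Such markets give up truthful cost reporting and may achieve higher welfare. The mechanisms of Sec. IV-C establish what is attainable and are not operating proposals.

## VII. Conclusion

With time-varying convex costs, robust truthfulness restricts the dispatch itself. A generator whose earlier bids can move its output far cannot also respond promptly to forecast errors, whatever it is paid. In the welfare model studied here, the worst-case loss is a factor of $\tau$, which randomization reduces to $\Theta(\log\tau)$ on radial networks. The leading constant in the logarithmic bound and the best welfare under approximate truthfulness remain open.

## Appendix

### A. Preliminaries

Fix a generator and the other bids. Let $U_P(f)=\mathbb E_P[p(f)-f(\mathbf g(f))]$ be its truthful expected profit, where $\mathbb E_P$ also averages over the seed.

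**Lemma 1.** *Let the mechanism be $\varepsilon$-truthful under $P$. Let $f$ and $f+\phi$ be bids, and put $f^k=f+k\phi/n$ and $\phi_k=\mathbb E_P\,\phi(\mathbf g(f^k))$. Then*
$$
-\frac{\|\phi\|}{n}-n\varepsilon\ \le\ U_P(f)-U_P(f+\phi)-\frac1n\sum_{k=0}^{n-1}\phi_k\ \le\ n\varepsilon. \tag{6}
$$

*Proof.* Each $f^k$ is a bid because the set of bids is convex. A generator with cost $f^{k+1}$ that bids $f^k$ earns $U_P(f^k)-\phi_k/n$. One with cost $f^k$ that bids $f^{k+1}$ earns $U_P(f^{k+1})+\phi_{k+1}/n$. Hence
$$
\phi_{k+1}/n-\varepsilon\le U_P(f^k)-U_P(f^{k+1})\le\phi_k/n+\varepsilon.
$$
Sum over $k$ and use $|\phi_n-\phi_0|\le\|\phi\|$. ∎

**Lemma 2.** *On a radial network, let $\mathbf x$ be a vector of outputs with $w_t(\mathbf x)>-\infty$. Suppose that $\mathbf x=\sum_k\beta_k\mathbf x^k$ is a finite sum with $\beta_k>0$ and $\mathbf 0\le\mathbf x^k\le\mathbf x$. Then*
$$
w_t(\mathbf x)\le\sum_k\beta_k\,w_t(\mathbf x^k).
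$$

*Proof.* Take optimal withdrawals $\mathbf y$ for $\mathbf x$. On a tree, line flows are determined by conservation alone. Decompose them into path flows from generators to loads, each following the direction of flow on its lines. Paths of length zero are allowed.

Multiply every path flow leaving generator $i$ by $x_i^k/x_i\le1$, reading $0/0$ as $0$. No line flow grows in magnitude. We obtain feasible withdrawals $\mathbf y^k$ for $\mathbf x^k$, with $\mathbf 0\le\mathbf y^k\le\mathbf y$ and $\sum_k\beta_k\mathbf y^k=\mathbf y$.

Since utilities and costs vanish at zero, concavity and convexity give
$$
u_{\ell t}(y^k_\ell)\ge\frac{y^k_\ell}{y_\ell}\,u_{\ell t}(y_\ell),\qquad
f_{it}(x^k_i)\le\frac{x^k_i}{x_i}\,f_{it}(x_i).
$$
Multiply by $\beta_k$ and sum. ∎

### B. Proof of Theorem 1

Put $\Delta=U_P-U_Q$. The interval in (6) has length $\|\phi\|/n+2n\varepsilon$. We apply Lemma 1 under $P$ and under $Q$ and subtract.

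First take $\phi=a$. By causality, $a(\mathbf g)$ is the same in $\omega$ and $\omega'$, so the sums in (6) cancel. For every $\theta\in[0,1]$,
$$
|\Delta(f+\theta h)-\Delta(f+a+\theta h)|\le\|a\|/n+2n\varepsilon. \tag{7}
$$
Next take $\phi=h$. For $f'\in\{f,f+a\}$,
$$
|\Delta(f')-\Delta(f'+h)-\gamma R_n(f')|\le\|h\|/n+2n\varepsilon. \tag{8}
$$
Combining (7) at $\theta=0,1$ with both cases of (8) gives (3).

If $\varepsilon=0$, letting $n\to\infty$ in (7) gives
$$
\Delta(f+\theta h)=\Delta(f+a+\theta h)\quad\text{for all }\theta\in[0,1]. \tag{9}
$$
By truthfulness, the function $\theta\mapsto U_P(f'+\theta h)$ has at each point a lower supporting line of slope $-\mathbb E_P\,h(\mathbf g(f'+\theta h))$. It is therefore convex, and this slope is its derivative outside a countable set. The same holds for $Q$. Differentiating (9) outside the four countable sets gives $-\gamma R(f+\theta h)=-\gamma R(f+a+\theta h)$. ∎

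### C. Proof of Theorem 2

By causality, (4) also holds in $\omega'$. By (1), in both scenarios $g_s\ge m$ under $f+\theta h$ and $g_s\le m$ under $f+a+\theta h$. Therefore
$$
R(f+\theta h)=\delta(\mathbb E_\omega g_s-\mathbb E_{\omega'}g_s),\qquad R(f+a+\theta h)=0.
$$
Part 1 follows from Theorem 1.

For part 2, let $S=\|a\|+\|h\|$ and $z=\gamma\delta\sigma$. Since $R\le\|h\|$, we have $z\le S$. Choose $n=\lceil4S/z\rceil\le5S/z$. Then (3) gives $z\le z/2+8n\varepsilon$, so $\varepsilon\ge z^2/(80S)$. ∎

### D. Proof of Theorem 3

Choose $d\in(r,\bar g)$, $0<\sigma\le\min\{r,\bar g-d\}$, and $T\ge1+d/r$. Generator 1 starts at $d$ and the others at zero. Demand is $d$ before $T$. At $T$ it is revealed to be $d+\sigma$ in scenario $\omega$ or $d$ in scenario $\omega'$.

Suppose that a robustly truthful mechanism has cost factor $\alpha<\infty$. Let the other generators bid marginal cost 1 throughout. For generator 1, take
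$$
f=0,\qquad h=\delta(x_T-r)^+,\qquad a=Kx_{T-1}.
$$

Under $f+\theta h$, generator 1 can serve all demand at cost at most $\delta\bar g$. The expected output of the others in either scenario is thus at most $2\alpha\delta\bar g$. Choose $\delta$ so that this is at most $\sigma/2$. Then $\mathbb E_\omega(g_{1T}-r)^+\ge d+\sigma/2-r$, whereas $g_{1T}\le d$ in $\omega'$. Hence $R(f+\theta h)\ge\delta\sigma/2$.

Under $f+a+\theta h$, all demand can be moved to generator 2 by interval $T-1$ and left there, at total cost at most $T\bar g$. So $\mathbb E_\omega g_{1(T-1)}\le2\alpha T\bar g/K$. Choose $K$ so that this is at most $\sigma/4$. Since $(g_{1T}-r)^+\le g_{1(T-1)}$, we get $R(f+a+\theta h)\le\delta\sigma/4$.

Both bounds hold for all $\theta$, contradicting Theorem 1. ∎

### E. Proof of Proposition 1

For each $i$ and $1\le t<s\le T$, let $h_{its}(\mathbf x)=(x_s-(s-t)r_i)^+$. Fix an integer $K\ge1$ and put $n=K^3$. Draw the numbers $\theta_{its}$ independently and uniformly from $\{0,1/n,\dots,(n-1)/n\}$. Run the mechanism on the bids
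$$
f_i^\theta=f_i+\frac1K\sum_{t<s}\theta_{its}h_{its},
$$
and let $\nu^K_\omega$ be the resulting distribution of the dispatch in scenario $\omega$. The perturbations are uniformly $O(1/K)$. The expected welfare of $\nu^K$, evaluated with costs $f$, is therefore at least $\mathrm{OPT}(f)/\alpha-O(1/K)$.

Fix $(i,t,s)$ and distinct $\omega\sim_t\omega'$, and let $a=Kx_t$. The mechanism has nonnegative expected welfare at every bid profile. Utilities are bounded, costs are nonnegative, and every scenario has positive probability. Thus there is a constant $C$, depending only on the market, such that adding $a$ to $f_i^\theta$ makes the expected value of $g_{it}$ at most $C/K$ in each scenario. By (1), $0\le h_{its}(\mathbf g_i)\le g_{it}$, so the same bound holds for $h_{its}$.

Condition on all coordinates of $\theta$ other than $\theta_{its}$, and apply (3) with $h=h_{its}/K$ and $\varepsilon=0$. Here $\|a\|+\|h\|\le2K\bar g_i$, and $\gamma$ does not depend on $K$ or on the bids. Multiplying by $K/\gamma$ and averaging over the other coordinates gives
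$$
\left|\int h_{its}\,d\nu^K_\omega-\int h_{its}\,d\nu^K_{\omega'}\right|\le\frac CK+\frac{4\bar g_i}{\gamma K}.
$$

The feasible dispatches in each scenario form a compact set. Take a subsequence along which every $\nu^K_\omega$ converges weakly. The limits satisfy (5), and they inherit the welfare bound because welfare is upper semicontinuous. ∎

### F. Proof of the upper bounds in Theorems 4 and 5

*1) Incentives and feasibility.* In one auction, generator $i$'s profit equals the auction's objective, evaluated at the chosen schedule with $i$'s true cost, minus $V_{-i}$. This holds in every scenario, because the schedule is fixed and the cost does not depend on the scenario.

The term $V_{-i}$ does not depend on $i$'s bid. A truthful bid therefore maximizes the profit, and the maximum is $V-V_{-i}\ge0$. No auction affects the objective or the allowed schedules of another, so both mechanisms are strongly truthful.

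The combined schedules satisfy (1) by construction. Each chosen schedule has a finite objective, so it can be balanced in every scenario in which it is used.

*2) The derated mechanism.* Let $g$ be an optimal causal dispatch, with output vector $\mathbf g[t]$ in interval $t$. The vector $\mathbf g[t]/\tau$ is allowed in the auction for that interval. Concavity and $w_t(\mathbf 0)=0$ give $w_t(\mathbf g[t]/\tau)\ge w_t(\mathbf g[t])/\tau$. Summing and taking expectations proves $\tau$-efficiency.

*3) Decomposition into pulses.* We apply the following construction to each generator's part of $g$, measuring output in units of its ramp limit. Put $g_t=0$ for $t\le0$, and define
$$
m_j=2^j-1,\qquad e^j_t=(g_{t-m_j}-m_j)^+,\qquad z^j_t=e^j_t-e^{j+1}_t.
$$
The quantity $e^j_t$ is the output at $t$ that is already unavoidable $m_j$ intervals earlier. We have $e^0=g$, and $e^J=0$ because $m_J\ge\tau$. Hence $g=\sum_{j<J}z^j$.

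Let $L=2^j$. The arguments of the two positive parts in $z_t^j$ differ by $g_{t-m_j}-g_{t-m_j-L}+L$, which lies in $[0,2L]$. Each $e^j$ changes by at most 1 per interval. Therefore
$$
0\le z^j_t\le\min\{2L,\,g_t\},\qquad |z^j_t-z^j_{t-1}|\le2. \tag{10}
$$
Moreover, $z^j_t$ is known at time $t-L+1$, and it is zero if $t-L+1\le0$.

Let $\Lambda_L(k)=(\min\{k,L+1-k\})^+$. Its sum over the integers is $S_L=\lfloor(L+1)^2/4\rfloor\ge L(L+2)/4$. For each integer $b$, define a pulse and its weight by
$$
x^{j,b}_t=\frac{z^j_t\,\Lambda_L(t-b)}{3L+1},\qquad \beta_j=\frac{3L+1}{S_L}.
$$
The pulse vanishes outside $\{b+1,\dots,b+L\}$ and for $t\le0$. All its values are known in the first interval of this block that lies in the horizon. By (10), it satisfies $0\le x_t^{j,b}\le g_t$ and
$$
|x^{j,b}_t-x^{j,b}_{t-1}|\le\frac{2\cdot\frac{L+1}{2}+2L}{3L+1}=1.
$$
The pulses of all generators with index $(j,b)$ thus form an allowed schedule for the auction on this block. Finally,
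$$
\sum_{j<J}\sum_b\beta_j\,x^{j,b}_t=\sum_{j<J}z^j_t=g_t. \tag{11}
$$

*4) The random-block mechanism.* Let $V_{j,b}\ge0$ be the value of the auction on the block with index $(j,b)$, taken to be zero if the block misses the horizon. The pulses are known when the auction is held, so their expected welfare is at most $\mathbb E V_{j,b}$. Lemma 2 and (11) give
$$
\mathrm{OPT}(f)\le\sum_{j<J}\beta_j\sum_b\mathbb EV_{j,b}.
$$
Given $L=2^j$, each block is used with probability $1/(L+1)$. The mechanism's expected welfare given $L$ is therefore $A_j=\sum_b\mathbb EV_{j,b}/(L+1)\ge0$. Since
$$
\beta_j(L+1)\le\frac{4(3L+1)(L+1)}{L(L+2)}\le12,
$$
we get $\mathrm{OPT}(f)\le12\sum_jA_j$. The mechanism earns $\frac1J\sum_jA_j$, so it is $12J$-efficient.

*5) Exact look-ahead.* Let $j_0=\lfloor\log_2W\rfloor$ and $L_0=2^{j_0}$. Keep the layers $z^j$ with $j\ge j_0$, and merge the others into $g-e^{j_0}$. The merged layer satisfies (10) with $L=L_0$, so its pulses of length $L_0$ are allowed schedules.

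These pulses need not be known when their block starts. However, $L_0\le W$, so all welfare functions in the block are known then. The auction value is thus at least the welfare of the pulses in every scenario.

Draw $L$ uniformly from the list $L_0,L_0,2L_0,\dots,2^{J-1}$, which has one entry per layer. Step 4 then gives the factor $12(J-j_0+1)\le12(3+\log_2(\tau/W))$. ∎

### G. Proof of the lower bounds in Theorems 4 and 5

The case $\tau=1$ is trivial, so let $\tau\ge2$. Every generator below has ramp limit 1 and capacity $\tau$. In each market, we consider a robustly truthful $\alpha$-efficient mechanism with $\alpha<\infty$.

*1) Deterministic mechanisms.* Take one bus with withdrawal limit $\tau$, one generator, and $T=\tau+1$. The utility is zero before interval $\tau$ and equals $y$ in interval $\tau$. In interval $T$, it is revealed to be $y$ in scenario $\omega$ or zero in scenario $\omega'$, where $\mathbb P(\omega')=\rho\in(0,1)$. Let
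$$
f=(1-\rho^2)x_T+\tfrac{\rho^2}{2}(x_T-\rho\tau)^+,\qquad
h=\tfrac{\rho^2}{2}\min\{x_T,\rho\tau\},\qquad a=x_\tau.
$$
For $\theta\in[0,1]$, the function $f+\theta h$ is a bid. Its marginal cost in interval $T$ lies in $[1-\rho^2,\,1-\rho^2/2]$.

Under $f+a+\theta h$, the intervals before $T$ contribute zero welfare. The optimum is positive, since the generator can wait at zero and produce 1 in scenario $\omega$ only. The mechanism's welfare is therefore positive, which requires
$$
(1-\rho)\rho^2\,g_T(\omega)-\rho(1-\rho^2)\,g_T(\omega')>0.
$$
It follows that $g_T(\omega')<\rho\,g_T(\omega)\le\min\{g_T(\omega),\rho\tau\}$. Thus $R(f+a+\theta h)>0$ for every $\theta$.

By Theorem 1 with $t=\tau$, we have $R(f+\theta h)>0$ for some $\theta$. At this bid $g_T(\omega')<\rho\tau$, so $g_\tau<1+\rho\tau$. The mechanism's expected welfare is then at most $1+\rho\tau+\rho^2\tau$. Ramping to capacity and staying there yields at least $\tau-\rho\tau$. Hence
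$$
\alpha\ge\frac{(1-\rho)\tau}{1+2\rho\tau},
$$
which tends to $\tau$ as $\rho\to0$.

*2) Randomized mechanisms on one bus.* We prove the bound of Theorem 5. The case $W=1$ gives the bound of Theorem 4.

Take one generator, withdrawal limit $\tau$, and $T=\tau$. For $c>0$ and $k=1,\dots,\tau$, put
$$
\mu_k=\frac1{\max\{k,W\}},\qquad q_k=\frac{c+\mu_\tau}{c+\mu_k}.
$$
All utilities are zero except that of a load in interval $T$, which is $(c+\mu_1)y$ unless the load has been cancelled. A cancellation is final and is observed at once. The load is still active at time $T+1-k$ with probability $q_k$. These probabilities start at $q_\tau=1$ and do not increase over time. They are constant for $k\le W$, so the market has exact look-ahead $W$.

Take the bid $f=cx_T$. Welfare is $Yg_T$, where $Y=\mu_1$ if the load survives and $Y=-c$ otherwise. If the load is active at time $T+1-k$, the conditional mean of $Y$ is $(c+\mu_1)q_1/q_k-c=\mu_k$. In all cases,
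$$
\mathbb E[Y\mid\mathcal F_{T+1-k}]\le\mu_k\le1/k. \tag{12}
$$
Raising the output by 1 in each interval in which the load is active, and holding it otherwise, shows that $\mathrm{OPT}(f)\ge\sum_kq_k\mu_k$.

Take the distributions of Proposition 1, and let $\eta_k(\omega)=\int(g_T-k)^+d\nu_\omega$. For $0\le k<\tau$, the variable $\eta_k$ is $\mathcal F_{T-k}$-measurable. This follows from (5) for $k\ge1$, and it holds for $k=0$ because the scenario is known at $T$. Also $\eta_\tau=\eta_{\tau+1}=0$. Define
$$
v_k=\eta_{k-1}-2\eta_k+\eta_{k+1},\qquad k=1,\dots,\tau.
$$
Each $v_k$ is $\mathcal F_{T+1-k}$-measurable, and it is nonnegative because $\eta_k$ is convex in $k$. Telescoping gives $\sum_kv_k=\eta_0-\eta_1\le1$ and $\sum_kk\,v_k=\eta_0$. By (12),
$$
\frac{\mathrm{OPT}(f)}{\alpha}\le\mathbb E[Y\eta_0]
=\sum_kk\,\mathbb E\big[v_k\,\mathbb E[Y\mid\mathcal F_{T+1-k}]\big]
\le\sum_k\mathbb Ev_k\le1.
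$$
So $\alpha\ge\sum_kq_k\mu_k$. As $c\to\infty$, the probability of cancellation tends to zero and this sum tends to $1+H_\tau-H_W$.

*3) Randomized mechanisms on a meshed network.* Place generators at buses 1 and 2, and add buses 3 and 4. Lines 1–2, 1–3, 2–3, and 1–4 have susceptance 1. Line 2–4 has susceptance $\kappa=1+1/\tau$. Line 1–2 has limit zero, and the other lines are unconstrained.

Let $T=\tau$. Before $T$, only buses 1 and 2 may withdraw, each up to $\tau$ and with zero utility. In interval $T$, exactly one bus may withdraw, up to $2\tau$ and with utility $y$. It is bus 3 in scenario $\omega$ and bus 4 in scenario $\omega'$. The scenario is revealed at $T$, and the two probabilities are arbitrary positive numbers summing to one. Take zero bids, so that welfare is $g_{1T}+g_{2T}$.

Zero flow on line 1–2 makes the voltage angles at buses 1 and 2 equal. The load bus that does not withdraw then has the same angle and carries no flow. The network therefore requires
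$$
g_{2T}=g_{1T}\ \text{ in }\omega,\qquad g_{2T}=\kappa\,g_{1T}\ \text{ in }\omega'. \tag{13}
$$
A causal dispatch can bring both generators to $\tau-1$ in interval $T-1$. It can then move to $(\tau,\tau)$ in $\omega$ or to $(\tau/\kappa,\tau)$ in $\omega'$, since $\tau/\kappa\ge\tau-1$. Its welfare is $2\tau$ or $(1+1/\kappa)\tau$, respectively.

For the distributions of Proposition 1, the mean $\zeta_i$ of $(g_{iT}-1)^+$ is the same in both scenarios. The first equation in (13) gives $\zeta_2=\zeta_1$. The second gives $\zeta_2\ge\kappa\zeta_1$, because $(\kappa x-1)^+\ge\kappa(x-1)^+$. Hence $\zeta_1=\zeta_2=0$, and both outputs are at most 1 almost surely. By (13), welfare is at most $2$ in $\omega$ and at most $1+1/\kappa$ in $\omega'$. Therefore $\alpha\ge\tau$.

The zero line limit is only a convenience. Suppose that one factor $\alpha$ were attainable for a sequence of positive limits tending to zero. The causal dispatch above remains feasible for each of them. A weak limit of the distributions from Proposition 1 would satisfy (5) and (13) and earn at least $1/\alpha$ times the welfare of that dispatch. The same argument would give $\alpha\ge\tau$. ∎
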